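# No Bad Local Minima in a Wide Unit-Norm ReLU Network with Fixed Unbalanced Output Weights and Rotation-Invariant Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer networks can have bad local minima at every width, and existing landscape guarantees for the population loss need special targets or activations. We study a bias-free ReLU network with $K$ unit-norm hidden units, fixed output weights and one trainable radial offset, under the population squared loss and rotation-invariant inputs in $\mathbf R^d$. If all output weights equal $K^{-1/2}$, then for every 1-Lipschitz target, every local minimum is within $O(\log d/\log K)$ of the best bias-free two-layer ReLU network of any width. The bound holds on a larger Sobolev class, where its order is optimal for $d\le K\le d^{\sqrt d/8}$. The cause is the imbalance of the output layer. For fixed $d$ and bounded $\sum a_i^2$, local minima become uniformly near-optimal on every Lipschitz ball if and only if $|\sum a_i|\to\infty$. We extend the polynomial-width guarantee to a broad class of Lipschitz activations.

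## 1 Introduction

Neural networks are trained by local search on a non-convex loss, and the search usually ends at a good solution. A popular explanation is that all local minima of a large network have loss close to the optimum. Choromanska et al. (2015) argued for this picture in a spin-glass model, whose independence assumptions do not hold for actual networks.

To avoid such assumptions, Tian (2017) and Brutzkus and Globerson (2017) studied ReLU networks with Gaussian inputs and labels generated by a teacher network. Wu, Luo and Lee (2018) fixed the output weights and constrained the hidden weights to have unit norm. They proved that two hidden units learning an orthonormal teacher have no spurious local minima. They also observed spurious minima numerically from seven units on, and proposed bounding the loss of such minima.

Later work showed that width alone does not settle the matter. With trainable output weights, spurious minima can persist at every width (Zimmermann et al., 2026; L. Huang et al., 2026). This leaves a basic question. Is there an ordinary ReLU model in which all local minima are good, whatever the target?

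In this paper we show that the unit-norm model has this property for all Lipschitz targets, once it is wide, suitably scaled, and given one offset parameter. For normalized inputs the offset is the usual output bias. With rotation-invariant inputs, width $d^{O(1/\epsilon)}$ makes every local minimum of the population loss $\epsilon$-optimal among bias-free two-layer networks. The target may be any 1-Lipschitz teacher, regardless of its width, signs and angles. The reason is that hidden units with unbalanced output weights repel each other. A stable configuration is therefore spread over the sphere, and a large residual cannot hide from it.

Section 2 reviews related work and Section 3 sets up notation. Section 4 states the main result and sketches its proof, which is completed in Section 5. Section 6 treats other activations, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Related Work

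**Teacher–Student Landscapes:** Li et al. (2026) classify the critical points of the unconstrained two-unit problem for acute teachers. For orthonormal teachers, Safran and Shamir (2018) certified spurious minima, and Arjevani and Field (2021) and J. Huang et al. (2026) describe families of them. Zimmermann et al. (2026) show that a skip connection removes spurious minima for positive planar teachers and nonnegative output weights. These results are exact but concern particular teachers. Ours is approximate and covers arbitrary Lipschitz targets.

**Over-Parametrization:** Benign landscapes are known when the width exceeds the sample size (Nguyen and Hein, 2017) and for quadratic activations (Du and Lee, 2018). Venturi et al. (2019) construct non-increasing paths to low loss in wide networks, which does not exclude bad local minima. Tangent-kernel and mean-field analyses follow trajectories from well-spread initializations (Jacot et al., 2018; Chizat and Bach, 2018). Chizat et al. (2026) prove local convergence at infinite width, after adding a large constant to the target so that it is represented by a positive measure. Our offset plays a related role. Our benchmark is of kernel type, as in Bach (2017), but the guarantee holds over the whole parameter space at finite width.

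**Diversity and Repulsion:** The closest idea is due to Xie et al. (2017), who show that critical points with sufficiently diverse weights have small loss. Sloan and Womersley (2009) prove a similar implication for spherical designs. In both works diversity is a hypothesis, whereas we derive it from second-order stationarity. Testing stability with a Laplacian goes back to Earnshaw's theorem. Panigrahy et al. (2018) used it for networks with specially designed activations.

## 3 Preliminaries

Let $d\ge2$. The input $x\in\mathbf R^d$ has a rotation-invariant law with $\mathbf E|x|^2=d$. Examples are the standard Gaussian and the uniform law on the sphere of radius $\sqrt d$. The label $y$ is square integrable, and the target is $f^*(x)=\mathbf E[y\mid x]$.

Let $S$ be the unit sphere and $\omega$ its uniform probability measure. We write $\|\cdot\|$ for the $L^2$ norm, taken under the input law for functions of $x$ and under $\omega$ for functions of $w\in S$.

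**The model.** Outside Section 6, $\sigma(t)=\max(t,0)$. We study

$$F(x;W,c)=\sum_{i=1}^K a_i\,\sigma(w_i^Tx)+c\,\bar\sigma(x),\qquad L(W,c)=\tfrac12\mathbf E(F-y)^2,$$

where $\bar\sigma(x)=\int\sigma(w^Tx)\,d\omega(w)$. For ReLU, $\bar\sigma$ is a positive multiple of $|x|$, so it is constant on normalized inputs. The trainable parameters are $W\in S^K$ and $c\in\mathbf R$. The output weights are fixed real numbers, and we put

$$A=\sum_i a_i,\qquad q=\sum_i a_i^2 .$$

Let $\mathrm{OPT}$ be the infimum of $L$ over all widths, output weights, hidden weights and offsets.

The centered unit $\phi_w=\sigma(w^Tx)-\bar\sigma(x)$ is orthogonal to all radial functions. Let $\mathcal H$ be the closed span of these units, and let $h$ be the projection of $f^*$ onto $\mathcal H$. Define

$$f=\sum_i a_i\phi_{w_i},\qquad r=f-h,\qquad \mathcal E(W)=\tfrac12\|r\|^2 .$$

By Pythagoras, $L=\mathrm{OPT}+\mathcal E(W)+\frac12(c-c^*)^2\|\bar\sigma\|^2$, where $c^*$ does not depend on $W$. We therefore set $c=c^*$ and study the excess loss $\mathcal E$ on $S^K$.

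**Angular energy.** Let $X_\alpha$ range over the rotation generators $x_j\partial_k-x_k\partial_j$, $j<k$. Define

$$[\psi,\psi']=\frac1d\sum_\alpha\langle X_\alpha\psi,X_\alpha\psi'\rangle,\qquad[\psi]=[\psi,\psi]^{1/2}.$$

Since $\sum_\alpha(X_\alpha\psi)^2\le|x|^2\,\mathrm{Lip}(\psi)^2$, we have $[\psi]\le\mathrm{Lip}(\psi)$. Radial functions have zero energy, so $[\phi_w]\le1$. The projection onto $\mathcal H$ commutes with rotations, so $[h]\le[f^*]$. We always assume $[f^*]<\infty$.

If $\psi$ and $\psi'$ have finite energy, then $\langle\psi\circ R,\psi'\rangle$ is a $C^2$ function of the rotation $R$, because one derivative can be placed on each factor. Hence $\mathcal E$ is $C^2$.

**Harmonics.** On $S$ we have $\sum X_\alpha^2=\Delta$ and $\sum X_\alpha G\,X_\alpha H=\nabla G\cdot\nabla H$. The operator $D=-\Delta/d$ acts on the space $\mathcal Y_m$ of degree-$m$ spherical harmonics by

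$$\gamma_m=\frac{m(m+d-2)}d,\qquad\text{so }\ \tfrac12\le\gamma_1<1\ \text{ and }\ \gamma_m\ge m\ \text{ for }m\ge2 .$$

The map $\Phi\rho=\int\phi_w\,\rho(w)\,d\omega(w)$ commutes with rotations, so $\Phi^*\Phi$ acts on $\mathcal Y_m$ by a scalar $\lambda_m^2$. Thus $\mathcal H$ is the orthogonal sum of the spaces $\mathcal H_m=\Phi\mathcal Y_m$, $m\ge1$. For $\psi\in\mathcal H$ with components $\psi_m$,

$$[\psi]^2=\sum_m\gamma_m\|\psi_m\|^2\ \ge\ \tfrac12\|\psi\|^2.\tag{1}$$

**Kernels.** All our kernels are continuous functions of $t=w^Tv$. We write $k\preceq k'$ if $k'-k$ is positive semidefinite. The kernel $t^m$ is positive semidefinite, and its eigenvalue on $\mathcal Y_m$ is

$$\frac{m!}{d(d+2)\cdots(d+2m-2)}\ \ge\ d^{-m}.\tag{2}$$

Let $\|\cdot\|_k$ be the reproducing kernel Hilbert space norm of $k$. We use the following standard facts (Aronszajn, 1950, and Mercer's theorem).

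* **(K1)** If $k=\langle\Psi_w,\Psi_v\rangle$ in some Hilbert space, then $w\mapsto\langle\Psi_w,\psi\rangle$ has $k$-norm at most the norm of $\psi$.
* **(K2)** If $k\preceq Ck'$, then $\|G\|_{k'}^2\le C\|G\|_k^2$.
* **(K3)** $\|GH\|_{k^2}\le\|G\|_k\|H\|_k$.
* **(K4)** $|\int G\,d\eta|^2\le\|G\|_k^2\iint k\,d\eta\,d\eta$ for every finite signed measure $\eta$.
* **(K5)** $\|G\|_k^2$ is a weighted sum of the squared $L^2$ norms of the harmonic components $G_m$. In particular, $\frac1d\sum_\alpha\|X_\alpha G\|_k^2=\sum_m\gamma_m\|G_m\|_k^2$.

## 4 Main Result and Proof Sketch

We need much less than local minimality. Let $\nabla_i$ and $\nabla_i^2$ be the manifold gradient and Hessian in $w_i$, with the other units held fixed. Call $W$ **stable** if

$$|\nabla_i\mathcal E|\le a_i^2\quad\text{and}\quad\nabla_i^2\mathcal E\succeq-a_i^2I\qquad\text{for every }i .$$

Every local minimizer is stable, and so is every second-order stationary point.

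**Theorem 4.1.** *In the setting of Section 3, assume $A\ne0$ and let $B^2=[h]^2+4q$. Every stable $W$ satisfies*

$$\mathcal E(W)\le5q+\inf_{\rho\in L^2(\omega)}\Big\{2[h-\Phi\rho]^2+\frac{60B}{|A|}\|\rho\|^2\Big\}.\tag{3}$$

*For every integer $n\ge1$ it also satisfies*

$$\mathcal E(W)\le\frac{B^2}{2(n+1)}+\frac{300\,n\,d^nB^3}{|A|}.\tag{4}$$

The infimum in (3) is the value of ridge regression, in the angular energy, with infinitely many random features. Its constants do not involve the dimension. For example, if $h=\Phi\rho$, $[h]\le1$ and $a_i=K^{-2/3}$, then every local minimum has excess loss at most $(5+135\|\rho\|^2)K^{-1/3}$.

**Corollary 4.2.** *Let $K\ge2$, $a_i=K^{-1/2}$ and $[f^*]\le1$, which holds for every 1-Lipschitz target. There is an absolute constant $C$ such that every stable $W$ satisfies*

$$\mathcal E(W)\le C\,\frac{\log d}{\log K}.$$

So at any point of larger excess loss, some single unit has gradient norm above $1/K$ or a direction of curvature below $-1/K$. This gives a guarantee from arbitrary starting points.

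**Theorem 4.3.** *Let $x$ be standard Gaussian, $f^*$ be 1-Lipschitz, and $a_i=K^{-1/2}$. From any initialization, with probability at least $1-\delta$, perturbed manifold gradient descent on the population loss visits a point satisfying the bound of Corollary 4.2 within $\mathrm{poly}(K,d,\log(1/\delta))$ steps.*

*Proof sketch of Theorem 4.1.* Each unit moves in the potential

$$U(w)=\langle\phi_w,r\rangle=(\Phi^*r)(w).$$

We make three observations.

First, the Laplacian of a unit in its weight equals its Laplacian in the input. Summing the second-order conditions therefore gives $[f]\le B$, however large $A$ is.

Second, a network with large total weight and small energy must have well-spread units. Precisely, the units form an accurate quadrature rule on a space of even functions. This space is closed under multiplication, with a constant independent of $d$.

Third, $\nabla U$ and $DU$ nearly vanish at the units. We apply the quadrature rule to an even quadratic expression in these two functions. This shows that $DU$ is small in mean square over the whole sphere.

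**Proposition 4.4.** *If $A\neq0$, every stable $W$ satisfies*

$$\sum_m\gamma_m^2\lambda_m^2\|r_m\|^2=\|DU\|^2\le\frac{30B}{|A|}\big([r]^2+q\big).$$

The proposition controls the low degrees of the residual, and the energy bound controls the high degrees.

## 5 Proofs

### 5.1 Why a stable network has small energy

The following lemma holds for every 1-Lipschitz activation.

**Lemma 5.1.** *We have $DU(w)=[\phi_w,r]$, $|DU|\le[r]$ and $|\nabla U|\le\sqrt{2d}\,[r]$. If $W$ is stable, then*

$$[f,r]\le2q,\qquad[f]^2+[r]^2\le B^2,\tag{5}$$

$$\sum_i|a_iDU(w_i)|\le4q+B[r],\qquad\sum_i|a_i\nabla U(w_i)|\le q.\tag{6}$$

*Proof.* For a rotation $R$ we have $\phi_{Rw}=\phi_w\circ R^{-1}$. Since $X_\alpha$ is skew-adjoint,

$$X_\alpha U(w)=-\langle X_\alpha\phi_w,r\rangle,\qquad X_\alpha^2U(w)=-\langle X_\alpha\phi_w,X_\alpha r\rangle .$$

Summing the second identity gives $DU(w)=[\phi_w,r]$, so $|DU|\le[r]$. The first identity and (1) give $|\nabla U|^2\le d[\phi_w]^2\|r\|^2\le2d[r]^2$.

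Now replace $w_i$ by a variable $w$, keeping $r$ at its current value. As $\|\phi_w\|$ is constant, the excess loss becomes

$$a_i\langle\phi_w,\ r-a_i\phi_{w_i}\rangle+\text{const}.$$

The function $\langle\phi_w,\phi_{w_i}\rangle$ is maximal at $w=w_i$. Hence

$$\nabla_i\mathcal E=a_i\nabla U(w_i),\qquad\operatorname{tr}\nabla_i^2\mathcal E=d\big(a_i^2[\phi_{w_i}]^2-a_iDU(w_i)\big).$$

Stability gives the second part of (6), and also $a_iDU(w_i)\le2a_i^2$. Summing over $i$ yields

$$[f,r]=\sum_ia_iDU(w_i)\le2q .$$

Since $h=f-r$, we get $[f]^2+[r]^2=[h]^2+2[f,r]\le B^2$. Finally, $|z|=2\max(z,0)-z$ gives

$$\sum_i|a_iDU(w_i)|\le4q-[f,r]\le4q+B[r].\qquad\square$$

### 5.2 The hidden units form a quadrature rule

We use the expansions

$$1-\sqrt{1-t^2}=\sum_{j\ge1}\beta_jt^{2j},\qquad t\arcsin t=\sum_{j\ge1}\frac{2j}{2j-1}\beta_jt^{2j},\qquad\beta_j=\frac{\binom{2j}{j}}{4^j(2j-1)}.\tag{7}$$

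Define the kernel

$$k(t)=2-\sqrt{1-t^2}=1+\sum_{j\ge1}\beta_jt^{2j},$$

and let $u(w)=\frac12(U(w)+U(-w))$ be the even part of $U$.

**Lemma 5.2.** *For all $G,H$ of finite $k$-norm:*

1. $\|GH\|_k\le2\|G\|_k\|H\|_k$;
2. $\big|\sum_ia_iG(w_i)-A\int G\,d\omega\big|\le\sqrt{2\pi}\,\|G\|_k\,[f]$;
3. $\|Du\|_k^2\le[r]^2/\pi$.

*Proof.* Direct computation gives $4k-k^2=3+t^2$. Thus $k^2\preceq4k$, and part 1 follows from (K2) and (K3).

By homogeneity, the arc-cosine formula of Cho and Saul (2009) holds for all our input laws:

$$g(t)=\mathbf E\,\sigma(w^Tx)\sigma(v^Tx)=\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}.\tag{8}$$

The kernel $\langle\phi_w,\phi_v\rangle$ differs from $g$ by a constant. As in Lemma 5.1, the kernel $\Gamma(t)=[\phi_w,\phi_v]$ equals $Dg$. Using $\Delta g=(1-t^2)g''-(d-1)tg'$, we find

$$\Gamma=\frac{\gamma_1t}4+\Gamma_e,\qquad\Gamma_e=\frac{(d-1)\,t\arcsin t-\sqrt{1-t^2}}{2\pi d}.$$

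The constant term of $\Gamma_e$ is negative. By (7), its coefficient of $t^{2j}$ lies between $\beta_j/(2\pi)$ and $\beta_j/\pi$ for every $j\ge1$.

Let $\eta=\sum a_i\delta_{w_i}-A\omega$. This measure has total mass zero, so constants do not contribute to its double integrals. Also $\int\phi_w\,d\eta=f$. Therefore

$$\iint k\,d\eta\,d\eta\le2\pi\iint\Gamma\,d\eta\,d\eta=2\pi[f]^2,$$

and (K4) gives part 2.

For part 3, write $Du(w)=[\frac12(\phi_w+\phi_{-w}),r]$. The vectors $\frac12(\phi_w+\phi_{-w})$ have Gram kernel $\Gamma_e$ in the energy inner product, and $\Gamma_e\preceq k/\pi$. Apply (K1) and (K2). $\square$

### 5.3 An even test function

The quadrature rule applies only to even functions, so we cannot apply it to $(DU)^2$. Instead let $\check U(w)=U(-w)$ and define the even function

$$G=DU\cdot D\check U-\frac3{2d}\,\nabla U\cdot\nabla\check U.\tag{9}$$

The number $3/2$ is chosen to lie between $\gamma_1$ and $\gamma_2$.

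**Lemma 5.3.** *Suppose $\sigma$ is 1-Lipschitz and its odd part is linear, as it is for ReLU. If $W$ is stable, then*

$$\int G\,d\omega\ge\tfrac14\|DU\|^2,\qquad\Big|\sum_ia_iG(w_i)\Big|\le B[r]^2+6q[r].$$

*Proof.* By Parseval's identity,

$$\int G\,d\omega=\sum_{m\ge1}(-1)^m\gamma_m\big(\gamma_m-\tfrac32\big)\|U_m\|^2 .$$

The odd part of $U$ is linear, so the only odd degree present is $m=1$. Its coefficient is $\gamma_1(\frac32-\gamma_1)\ge\gamma_1^2/4$. For even $m$ we have $\gamma_m\ge2$, so the coefficient is at least $\gamma_m^2/4$. This proves the first claim.

By Lemma 5.1,

$$\Big|\sum_ia_iG(w_i)\Big|\le[r]\big(4q+B[r]\big)+\frac3{2d}\sqrt{2d}\,[r]\,q .$$

Since $d\ge2$, this gives the second claim. $\square$

*Proof of Proposition 4.4.* The equality holds because $U=\Phi^*r$.

Write $U(w)=u(w)+b^Tw$, where $b=\frac12\mathbf E[x\,r(x)]$. Since $\mathbf Exx^T=I$, we have $|b|^2\le\|r\|^2/4\le[r]^2/2$. Expanding (9) gives

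$$G=(Du)^2-\frac3{2d}\sum_\alpha(X_\alpha u)^2-\Big(\gamma_1^2+\frac3{2d}\Big)(b^Tw)^2+\text{const}.$$

We bound the $k$-norms of the three nonconstant terms.

* By parts 1 and 3 of Lemma 5.2, the first has norm at most $2[r]^2/\pi$.
* The function $u$ contains only even degrees $m\ge2$. So (K5) gives $\frac1d\sum\|X_\alpha u\|_k^2\le\frac12\|Du\|_k^2$, and the second term has norm at most $3[r]^2/(2\pi)$.
* We have $\gamma_1^2+\frac3{2d}\le1$ and $t^2\preceq2k$. So the third term has norm at most $\sqrt2\,|b|^2\le[r]^2/\sqrt2$.

These bounds sum to at most $1.9[r]^2$. The quadrature rule is exact on constants, so Lemma 5.2 and (5) give

$$\Big|\sum_ia_iG(w_i)-A\int G\,d\omega\Big|\le5B[r]^2 .$$

Together with Lemma 5.3,

$$\tfrac14|A|\,\|DU\|^2\le6B[r]^2+6q[r].$$

Since $\sqrt q\le B/2$, we have $q[r]\le\frac B4(q+[r]^2)$. The right side is therefore at most $\frac{15}2B([r]^2+q)$. $\square$

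### 5.4 From the potential to the loss

*Proof of Theorem 4.1.* For $\rho\in L^2(\omega)$, Lemma 5.1 gives $[\Phi\rho,r]=\int\rho\,DU\,d\omega$. By (5),

$$[r]^2=[f,r]-[h,r]\le2q+[r]\,[h-\Phi\rho]+\|\rho\|\,\|DU\| .$$

The middle term is at most $\frac14[r]^2+[h-\Phi\rho]^2$. By Proposition 4.4, the last term is at most $\frac14([r]^2+q)+30B\|\rho\|^2/|A|$. Rearranging and using $\mathcal E\le[r]^2$ proves (3).

For (4) we bound the eigenvalues from below. By (8), $\lambda_1^2=1/(4d)$, and $\mathcal H_m=0$ for odd $m\ge3$. For $m=2j$, the coefficient of $t^m$ in $g$ is

$$\frac{\beta_j}{2\pi(2j-1)}\ge\frac1{2\pi m^3},$$

because $\binom{2j}j4^{-j}\ge1/(2j)$. All coefficients of $g$ are nonnegative, so (2) gives $\lambda_m^2\ge d^{-m}/(2\pi m^3)$. Hence $\gamma_m^2\lambda_m^2\ge1/(16nd^n)$ whenever $m\le n$ and $\mathcal H_m\ne0$.

Proposition 4.4 and $[r]^2+q\le\frac54B^2$ now give

$$\sum_{m\le n}\|r_m\|^2\le\frac{600\,nd^nB^3}{|A|}.$$

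By (1) and (5), $\sum_{m>n}\|r_m\|^2\le B^2/(n+1)$. Adding the two bounds proves (4). $\square$

*Proof of Corollary 4.2.* Here $q=1$, $A=\sqrt K$ and $B^2\le5$. Take $n=\lfloor\log K/(4\log d)\rfloor$. If $n\ge1$, then $n(n+1)d^n\le2d^{2n}\le2\sqrt K$, so (4) gives $\mathcal E\le C'/(n+1)$ with $C'$ absolute. If $n=0$, the same bound follows from $\mathcal E\le B^2$. Finally, $n+1\ge\log K/(4\log d)$. $\square$

*Proof of Theorem 4.3.* We use the following result of Criscitiello and Boumal (2019). Suppose the pullbacks of an objective under a second-order retraction have Lipschitz gradient and Hessian on unit balls. Then, with probability at least $1-\delta$, perturbed Riemannian gradient descent visits a point with gradient norm at most $\tau$ and Hessian at least $-\tau I$. The number of steps is polynomial in the Lipschitz constants, the initial suboptimality, $1/\tau$ and $\log(\text{dimension}/\delta)$.

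We apply this with normalization as the retraction and $\tau=1/K$, so that the point visited is stable. The initial suboptimality is $O(K)$.

It remains to check smoothness. Subtracting $f^*(0)$ from the target does not change $h$, so assume $f^*(0)=0$. The second derivatives of the loss are built from the matrices

$$\mathbf E\big[1_{w^Tx>0}\,1_{v^Tx>0}\,xx^T\big]\quad\text{and}\quad(2\pi)^{-1/2}\,\mathbf E\big[xx^T\psi(x)\mid w^Tx=0\big],$$

where $\psi$ is $f^*$ or $\sigma(v^Tx)$. Turn $w$ or $v$ through an angle $\theta$. The first matrix changes by $O(d\theta)$, since the indicators change on a cone of probability at most $\theta/\pi$. The second changes by $O(d^{3/2}\theta)$, as one sees by rotating the hyperplane and using that $\psi$ is 1-Lipschitz. All required constants are thus polynomial in $K$ and $d$. $\square$

## 6 Analysis of Stable Points for Other Activations

A bias-free ReLU network can only represent an even function plus a linear one. We now allow other activations, some of which can represent every target.

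Let $\sigma$ be 1-Lipschitz, and let $s_l$ be the square of its $l$-th coefficient in the orthonormal Hermite basis. The definitions of Section 3 are unchanged, except that for inputs on a sphere the offset is an ordinary output bias.

**Theorem 6.1.** *Let $a_i=K^{-1/2}$ and $[f^*]\le1$. For every $\epsilon>0$ there is $C=C(\sigma,\epsilon)$ such that the following hold for all $K\ge d^C$ and all stable $W$.*

1. *If $x$ is standard Gaussian, $d\ge3$, and $\sigma(t)+\sigma(-t)$ is not constant, then $\mathcal E(W)\le\epsilon$.*
2. *If $x$ is uniform on the sphere of radius $\sqrt d$, $d\ge C$, and $s_l>0$ for all $l\ge1$, then $\mathbf E(F-f^*)^2\le\epsilon$.*

Part 1 covers leaky ReLU, softplus, ELU and, after rescaling, GELU.

Part 2 covers $\sigma(t)=\max(t-\frac12,0)$. Its first Hermite coefficient is positive. For $l\ge2$, its $l$-th coefficient is a nonzero multiple of $He_{l-2}(\frac12)$, and a monic integer polynomial cannot vanish at $\frac12$. For this network, every local minimum approximates the target itself.

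Let $\mathcal J$ be the set of positive even integers if the odd part of $\sigma$ is linear, and the set of all positive integers otherwise. For even $M\ge2$, put

$$\Lambda_M=\min\{\lambda_m^2:\ m\in\mathcal J,\ m\le M\},\qquad\theta_M=\prod_{i=0}^{M/2-1}\frac{2+2i}{d+2i}.$$

**Lemma 6.2.** *Let $d\ge3$, $a_i=K^{-1/2}$, $[f^*]\le1$ and $\Lambda_M>0$. There is an absolute constant $C_0$ such that every stable $W$ satisfies*

$$\|DU\|^2\le C_0\Big(\theta_M+\frac1{K\Lambda_M}\Big)^{1/2}.$$

*Proof.* Let $\mu=\frac1K\sum\delta_{w_i}$. Define $G$ by (9) if the odd part of $\sigma$ is linear, and let $G=(DU)^2$ otherwise. In both cases, Lemmas 5.1 and 5.3 give

$$\int G\,d\omega\ge\tfrac14\|DU\|^2,\qquad\Big|\int G\,d\mu\Big|=O(K^{-1/2}).\tag{10}$$

Let $\Gamma=[\phi_w,\phi_v]$. By (K1) and (K5), $\|DU\|_\Gamma\le[r]$ and $\frac1d\sum\|X_\alpha U\|_\Gamma^2\le2[r]^2$. The same holds for $\check U$. So (K3) gives $\|G\|_{\Gamma^2}\le4[r]^2\le20$.

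Let $Q_m$ be the Gegenbauer polynomial of $\mathcal Y_m$, normalized by $Q_m(1)=1$, and let $I_m=\iint Q_m\,d\mu\,d\mu\ge0$. The kernel $\Gamma^2$ is a nonnegative combination of the $Q_m$ with total weight $\Gamma(1)^2\le1$. If $G$ is given by (9), it is even, so we may symmetrize $\mu$ and discard the odd degrees. Hence (K4) gives

$$\Big|\int G\,d(\mu-\omega)\Big|\le20\sup_{m\in\mathcal J}I_m^{1/2}.\tag{11}$$

We first bound the low degrees. By (1) and (5),

$$\sum_m\lambda_m^2\,(\dim\mathcal Y_m)\,I_m=\frac{\|f\|^2}K\le\frac{10}K .$$

So $I_m\le10/(K\Lambda_M)$ for $m\in\mathcal J$ with $m\le M$.

For the high degrees, use Laplace's formula $Q_m(t)=\mathbf E(t+\mathrm i\sqrt{1-t^2}\,\xi)^m$, where $\xi$ is a coordinate of a uniform point on $S^{d-2}$. For $m>M$ it gives

$$|Q_m(t)|\le P(t):=\mathbf E\big(\xi^2+(1-\xi^2)t^2\big)^{M/2}.$$

The polynomial $P$ is even, has nonnegative coefficients, and satisfies $P(1)=1$. It is therefore a convex combination of $Q_0,Q_2,\dots,Q_M$. The weight of $Q_0$ is $\int(v_1^2+v_2^2)^{M/2}d\omega(v)=\theta_M$. Thus $I_m\le\theta_M+10/(K\Lambda_M)$ for $m>M$.

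Combine these bounds with (10) and (11), noting that $\Lambda_M\le\|\phi_w\|^2\le2$. $\square$

*Proof of Theorem 6.1.* We claim that for each even $M$ there are $c_M>0$ and an integer $p_M$, independent of $d$, with

$$\Lambda_M\ge c_M\,d^{-p_M}.\tag{12}$$

In part 2 we claim this only for $d$ large in terms of $M$.

In part 1, $\mathbf E\,\sigma(w^Tx)\sigma(v^Tx)=\sum s_lt^l$. A Lipschitz polynomial is affine. Hence $s_l>0$ for infinitely many even $l$, and also for infinitely many odd $l$ unless the odd part of $\sigma$ is linear. Given $m\in\mathcal J$, choose such an $l\ge m$ with the parity of $m$.

For any signed measure $\eta$ we have $\iint t^l\,d\eta\,d\eta=\|\int w^{\otimes l}d\eta\|_F^2$. Contracting two indices multiplies a squared Frobenius norm by at most $d$. So $t^m\preceq d^{(l-m)/2}t^l$, and (2) gives $\lambda_m^2\ge s_ld^{-l}$. This proves (12). Outside $\mathcal J$, only $\mathcal H_1$ can be nonzero, and in that case $\lambda_1^2=s_1/d>0$.

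In part 2, $\lambda_m^2\dim\mathcal Y_m\to s_m$ as $d\to\infty$ for each fixed $m\geq 1$ (Ghorbani et al., 2021). Since $\dim\mathcal Y_m\le d^m$, (12) follows.

Now fix an even $n\ge12/\epsilon$. Split $r$ at degree $n$ as in Section 5.4 and apply Lemma 6.2. There are $C_1$ and an integer $p$, depending only on $\sigma$ and $n$, such that for every even $M\ge n$,

$$\|r\|^2\le\frac5n+C_1d^{p}\Big(\theta_M+\frac{d^{p_M}}{c_MK}\Big)^{1/2}.\tag{13}$$

For $d\ge3$ and $M>4p$,

$$d^{2p}\theta_M\le\prod_{i<2p}(2+2i)\prod_{2p\le i<M/2}\frac{2+2i}{3+2i}.$$

The right side does not depend on $d$ and tends to zero as $M\to\infty$. Choosing first $M$ and then $C$ large makes the last term of (13) at most $\epsilon/2$. This proves part 1.

In part 2, $\mathcal H_m$ is the full space of degree-$m$ harmonics whenever $\lambda_m\ne0$, and the bias fits degree zero. So the part of $f^*$ that the model cannot represent has degrees above $M$, and its squared norm is at most $1/n$. Hence $\mathbf E(F-f^*)^2\le6/n+\epsilon/2\le\epsilon$. $\square$

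## 7 Lower Bounds

We return to ReLU and show that both the imbalance condition and the rate are sharp.

### 7.1 The imbalance is necessary

**Theorem 7.1.** *Fix $d$ and the input law, and take a sequence of output weight vectors with bounded $q$. The following are equivalent.*

1. $|A|\to\infty$.
2. *For every $\ell>0$, the supremum of $\mathcal E(W)$ over all $\ell$-Lipschitz targets and all local minimizers $W$ tends to zero.*

*Proof.* If $|A|\to\infty$, take the limit in (4) and then let $n\to\infty$.

Conversely, suppose $|A|\le A_0$ along a subsequence. Choose a nonzero smooth even function $V$ on $S$ with mean zero that vanishes on a cap around a point $v$. For even $m$ we have $\lambda_m^2\asymp m^{-(d+2)}$ (Bach, 2017). So $V=\Phi^*\Phi\rho$ for a smooth $\rho$ with mean zero. Rescale so that $\int|\rho|\,d\omega=1$. Then $h_0=\Phi\rho$ is nonzero, 1-Lipschitz, and orthogonal to $\phi_w$ for every $w$ in the cap.

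Take $f^*=A\sigma(v^Tx)+h_0$, which is $(A_0+1)$-Lipschitz. Whenever all units lie in the cap,

$$\mathcal E(W)=\tfrac12\|f-A\phi_v\|^2+\tfrac12\|h_0\|^2 .$$

So $W=(v,\dots,v)$ is a local minimizer with excess loss $\frac12\|h_0\|^2$, which does not depend on the width. $\square$

This failure is not just a lack of expressive power. Take $a_i=\pm K^{-2/3}$ with equally many of each sign, so that $f^*=h_0$. For large $K$, draw the $w_i$ independently with densities $1+\operatorname{sign}(a_i)K^{-1/3}\rho$. Then $f$ has mean $h_0$ and variance $O(q)$, so the global minimum of $\mathcal E$ is $O(K^{-1/3})$. Balanced signs therefore leave a bad local minimum at every large even width. With all signs positive, (3) puts every local minimum at $O(K^{-1/3})$ for the same target.

### 7.2 The rate is optimal

**Theorem 7.2.** *Let $d\le K\le d^{\sqrt d/8}$. There is a target with $[f^*]\le1$ for which every network with $K$ units and $\sum|a_i|\le K$ has excess loss at least $\frac{\log d}{512\log K}$.*

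*Proof.* The range of $K$ forces $K\ge d\ge64$. Let $n$ be the least even integer with $n\ge6\log K/\log d$. Then $n\le8\log K/\log d\le\sqrt d$. Multilinear monomials are harmonic, so

$$N:=\dim\mathcal H_n\ge\binom dn\ge d^{n/2}\ge K^3 .$$

The targets in $\mathcal H_n$ with $[f^*]\le1$ form an $L^2$ ball of radius $R=\gamma_n^{-1/2}\ge(2n)^{-1/2}$.

The function $f$ is determined by the signs of the $a_i$ and the vectors $|a_i|w_i$. These vectors have length at most $K$, and $f$ is 1-Lipschitz in each of them as a map into $L^2$. Discretize each vector to accuracy $R/(4K)$. This covers all the functions $f$ by at most $2^K(18K^3)^{Kd}<2^{K^3}$ balls of radius $R/4$.

By volume, fewer than $2^N$ balls of radius $R/2$ cannot cover an $N$-dimensional ball of radius $R$. So some target is at distance at least $R/4$ from every $f$. Its excess loss is at least $R^2/32\ge1/(64n)$. $\square$

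In this range, and in the worst case over $[f^*]\le1$, the worst local minimum in Corollary 4.2 matches the global minimum up to an absolute constant.

## 8 Conclusion and Future Work

For rotation-invariant inputs and Lipschitz targets, we showed that a fixed, suitably scaled and unbalanced output layer makes all population local minima of a wide unit-norm ReLU network with a radial offset near-optimal. Spurious minima may remain, but their loss is bounded. Two directions are open.

### 8.1 General inputs and depth

Lemma 5.1 uses rotation invariance to move derivatives from the weights to the input. We do not know a substitute for general input laws, for the empirical ReLU loss, or for the inner layers of a deep network.

### 8.2 Structured teachers

Our bounds compare local minima with a kernel method. They are optimal over a large class of targets, but they do not show that local minima recover the features of a narrow teacher. It would be interesting to know for which teachers width $\mathrm{poly}(d,1/\epsilon)$ already suffices.
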